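# Near-Optimal Data Complexity for Approximate Fixed Points of K-means on Bounded Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parameter server that does not wait for stragglers must work with the part of the data that has been processed. We determine, up to logarithmic factors, how large this part must be for K-means. Consider $N$ points in the unit ball of any dimension. Call $K$ centroids an $\varepsilon$-fixed point if one K-means step on the full dataset moves them by at most $\varepsilon$ in mass-weighted squared distance. We prove that, for small $\varepsilon$, reading $\widetilde\Theta(\min\{N,K/\varepsilon\})$ points is necessary and sufficient to find an $\varepsilon$-fixed point whose cost is within $\sqrt\varepsilon$ of optimal. No separation, margin or smoothness condition is needed. To our knowledge, earlier dimension-free bounds for approximate stationarity need order $\varepsilon^{-2}$ points. Our upper bound uses an exact optimum of the sample. We also give a polynomial-time algorithm that reads $\widetilde O(K/\varepsilon)$ points and reaches squared gradient norm $\varepsilon$ on the full dataset, with cost at most $\varepsilon$ above that of its initialization. Both upper bounds extend to the means of a Gaussian mixture with fixed weights and a fixed common spherical variance.

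## KEYWORDS

K-means, expectation-maximization, parameter server, stragglers, oracle complexity, stationary points

## 1 INTRODUCTION

K-means and other Expectation-Maximization (EM) algorithms are usually run until the model stops moving. On a cluster of machines, each batch iteration reads the whole dataset and finishes with the slowest worker.

Zhao, Zhou and Gao [25] address this with a proactive data-parallel (PDP) framework. Their server counts the points processed by all workers and pulls when the count reaches a threshold, which is chosen by probing. They report large speedups for K-means and Gaussian mixtures, but their analysis covers only convex gradient descent. This leaves a basic question about their EM workloads. *How many points must be processed before the server can produce a model that has converged on the whole dataset?*

Estimating a single K-means step to squared accuracy $\varepsilon$ takes about $K/\varepsilon$ points. The standard descent argument allows $1/\varepsilon$ steps, so fresh mini-batches give a total of order $\varepsilon^{-2}$. Reusing one sample is hazardous, because assignments are discontinuous and can be overfitted. An exact fixed point of an arbitrarily large sample can be far from stationary on the dataset (Proposition 3.1). Comparing costs gives $\varepsilon^{-2}$ again, since $m$ points determine the optimal cost only to order $m^{-1/2}$ in the worst case [3].

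In this paper, we show that the entire computation needs essentially no more data than one step. All results assume data in the unit ball and measure additive error. Our contributions are the following.

- **A transfer theorem.** Suppose the centroids lie in the convex hull of the data, and no relocation of one centroid improves the cost of a random sample of $m$ points. Then they form an $\widetilde O(K/m)$-fixed point of the dataset (Theorem 3.2). In particular, empirical K-means optima have this fast rate without a margin condition.
- **The data complexity.** For small $\varepsilon$, finding an $\varepsilon$-fixed point with cost within $\sqrt\varepsilon$ of optimal takes $\widetilde\Theta(\min\{N,K/\varepsilon\})$ reads when computation is unrestricted (Theorem 3.3). The lower bound covers all adaptive randomized algorithms.
- **A polynomial-time algorithm.** K-means steps combined with one eigenvector test per centroid reach squared gradient norm $\varepsilon$ from $\widetilde O(K/\varepsilon)$ points (Theorem 4.1). For fixed $K$, this is optimal up to logarithms.

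These bounds count data points read. We do not claim a reduction in arithmetic operations.

Section 2 defines the learning problems. Section 3 states the main results, and Section 4 gives the algorithm. Sections 5 and 6 prove the upper and lower bounds. Section 7 discusses earlier work, and Section 8 concludes.

## 2 MACHINE LEARNING ALGORITHMS

The dataset $X$ consists of $N$ points, with repetitions allowed, in the unit ball $\mathbb B\subset\mathbb R^d$. The model is $\theta=(\theta_1,\dots,\theta_K)$ with $K\ge2$, and $\|\theta\|^2=\sum_j\|\theta_j\|^2$. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.1 K-means and Gaussian Mixture Model

A *record* is a pair $(x,\beta)$, where $x$ is uniform in $X$ and $\beta\in\mathbb R^K$ is an independent integrable offset with a known law. We write $\mathbb P$ and $\mathbb E$ for probability and expectation over a record. Define

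$$\ell_j(\theta)=\tfrac12\|x-\theta_j\|^2+\beta_j,\qquad Q(\theta)=\mathbb E\min_j\ell_j(\theta).$$

The *assignment* $a$ of a record is the smallest minimizing index.

K-means is the case $\beta=0$. For a Gaussian mixture with fixed weights $\pi_j>0$ and covariance $\sigma^2I$, take $\beta_j=-\sigma^2(\log\pi_j+G_j)$ with independent standard Gumbel variables $G_j$. By the Gumbel-max identity, $\mathbb P(a=j\mid x)$ is the EM responsibility of component $j$. Up to an additive constant, $Q$ is then $\sigma^2$ times the average negative log-likelihood.

### 2.2 Measuring Convergence

The sufficient statistics of the full dataset are

$$p_j=\mathbb P(a=j),\qquad g_j=\mathbb E\big[(x-\theta_j)\mathbf 1\{a=j\}\big].$$

One K-means or EM step moves $\theta_j$ to $\theta_j+g_j/p_j$. Its mass-weighted squared displacement is

$$\Delta(\theta)=\sum_j\frac{\|g_j\|^2}{p_j},\qquad 0/0:=0.$$

We call $\theta$ an *$\varepsilon$-fixed point* if $\Delta(\theta)\le\varepsilon$. Wherever ties have probability zero, $-g$ is the gradient of $Q$. We call $\|g\|^2$ the squared gradient norm at every $\theta$. Note that $\|g_j\|\le2p_j$ on $\mathbb B^K$, and $\|g\|^2\le\Delta$.

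Placing every centroid at the mean of $X$ gives a useless fixed point. Our algorithmic guarantees therefore also control $Q$.

## 3 SINGLE-PULL FRAMEWORK

### 3.1 Overview

Suppose the dataset is randomly permuted and split among workers, whose speeds are independent of the data and the permutation. Each worker scans its partition. The server pulls once, when $m$ points have been scanned in total, and receives these points. It then holds a uniform sample without replacement, however slow some workers are.

For K-means, the gradient of one point's loss reveals that point. The number of points read is therefore the incremental first-order oracle complexity [1].

From now on, $S$ is a uniform sample of $m$ points, with or without replacement. Each sampled point receives an independent offset. A hat denotes the sample version of a quantity. An initialization $\theta^0\in\mathbb B^K$ is fixed before sampling. For $\delta\in(0,1)$, put

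$$\Theta=\operatorname{conv}\big(X\cup\{\theta^0_1,\dots,\theta^0_K\}\big)^K,\qquad L=\log_2(8KNm/\delta).$$

The notation $\widetilde O$ and $\widetilde\Theta$ hides powers of $L$.

### 3.2 Stable Centroids

Being a fixed point of the sample is not enough.

**PROPOSITION 3.1.** *Let $K=2$, $m\to\infty$ and $N/m\to\infty$, with $N$ divisible by four. There are K-means datasets on which, with probability tending to one, a sample without replacement has a fixed point $\theta$ with $\hat\Delta(\theta)=0$ and $\Delta(\theta)\ge c$.*

We use a stronger condition. Call $\theta$ *$(\tau,\Lambda)$-stable* if moving any one centroid by any vector $u$ lowers $\hat Q$ by at most $\tau+\Lambda\|u\|^2$. A sample optimum is $(0,0)$-stable.

**THEOREM 3.2.** *With probability at least $1-\delta$, the following holds simultaneously for all $\tau,\Lambda\ge0$. Every $(\tau,\Lambda)$-stable $\theta\in\Theta$ satisfies*

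$$\sum_j\frac{\|g_j\|^2}{p_j+\Lambda}\le CKL^4\Big(\tau+\frac{L^2}{m}\Big).$$

The proof rests on two observations. First, if many points are nearly tied between centroids, a move in one of two opposite directions lowers the cost. Stability therefore limits the variance that points within $r$ of a tie contribute in any direction to about $r$. Second, about $K/r$ bits describe all the losses $\ell_j$ to accuracy $r$, because the centroids are averages of data points. The product of variance and description length is about $K$ at every scale.

### 3.3 Pulling Decision

We can now determine the pulling point.

**THEOREM 3.3.** *Let $2\le K\le N$ and $0<\varepsilon\le c$. Consider randomized algorithms with unrestricted computation that, on every K-means dataset of $N$ points in a unit ball, return with probability at least $2/3$ a model with*

$$\Delta(\theta)\le\varepsilon,\qquad Q(\theta)\le\min Q+\sqrt\varepsilon .$$

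*The least number $m^*$ of reads that suffices satisfies*

$$c\min\Big\{N,\frac K\varepsilon\Big\}\le m^*\le\min\Big\{N,\frac{CK\log^6N}{\varepsilon}\Big\}.$$

*The lower bound holds in dimension $K+1$. The upper bound also holds for the Gaussian mixture of Section 2.1, uniformly in $\sigma$ and $\pi$.*

The fast rate also holds for arbitrary bounded distributions.

**COROLLARY 3.4.** *Draw $m$ independent points from any distribution on $\mathbb B$. Let $\hat\theta$ minimize their K-means cost, with centroids in their convex hull. With probability at least $1-\delta$, the displacement under that distribution satisfies $\Delta(\hat\theta)\le CK\log^6(Km/\delta)/m$.*

## 4 PARAMETER SERVER DESIGN

Minimizing $\hat Q$ exactly is intractable in general. However, stability with $\Lambda=O(L)$ can be reached in polynomial time.

Let $\rho=C_1L^{3/2}/\sqrt m$, where $C_1\ge2$ is the constant required by Lemma 5.3 below. The server decreases

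$$\Phi(\theta)=\hat Q(\theta)+\rho\sqrt{\rho^2+\|\theta-\theta^0\|^2}.$$

The second term charges for movement that sampling noise could explain. Define the *anchored K-means step*

$$U(\theta)_j=\frac{\hat{\mathbb E}[x\,\mathbf 1\{a=j\}]+\omega\theta_j^0}{\hat p_j+\omega},\qquad \omega=\frac{\rho}{\sqrt{\rho^2+\|\theta-\theta^0\|^2}} .$$

Starting from $\theta=\theta^0$, the server repeats three steps.

1. For each $j$, form
$$b_j=\Big|\ell_j-\min_{j'\ne j}\ell_{j'}\Big|+\frac1m,\qquad H_j=\hat{\mathbb E}\,\frac{(x-\theta_j)(x-\theta_j)^\top}{b_j}.$$
Find a unit vector $w_j$ with $w_j^\top H_jw_j\ge\|H_j\|_{\rm op}/2$.
2. List the candidates. They are $\theta$ itself and every model obtained by moving one centroid $j$ by $\pm tw_j$, where $t$ is a power of two in $[1/m,1]$.
3. Apply $U$ to every candidate. If one result has $\Phi$-value at most $\Phi(\theta)-1/m^2$, replace $\theta$ by it. Otherwise return $\theta$.

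**THEOREM 4.1.** *For K-means or the Gaussian mixture of Section 2.1, this algorithm uses $\operatorname{poly}(m,K,d)$ real-arithmetic operations. With probability at least $1-2\delta$, its output satisfies*

$$\|g\|^2\le\frac{CKL^8}{m},\qquad Q(\theta)\le Q(\theta^0)+\frac{CL^3}{m}.$$

*Conversely, let $K\le N$ and $\varepsilon\le c/K$. Any algorithm that guarantees $\|g\|^2\le\varepsilon$ and $Q(\theta)\le Q(\theta^0)+\varepsilon$ for K-means, with probability $2/3$, needs $c\min\{N,1/\varepsilon\}$ reads.*

## 5 CONVERGENCE PROPERTY

### 5.1 Auxiliary Lemmas

A *$z$-cover* of a function class approximates each member within $z$ in the supremum norm. The first lemma combines a standard cover of linear functions [24] with Maurey's sampling argument [16].

**LEMMA 5.1.** *(a) Let $0<z\le1$. On any $n$ vectors of norm at most one, the linear functions of norm at most one have a $z$-cover of size $(2n+1)^{\lceil z^{-2}\rceil}$.*

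*(b) Let $0<r\le1$. On $X$, the functions $x\mapsto\frac12\|x-\theta_1\|^2$ with $\theta\in\Theta$ have an $r$-cover of size $\exp(CL/r)$.*

*Proof.* (a) To approximate $w$, start from $\tilde w=0$. While one of the vectors $u$ has $|\langle w-\tilde w,u\rangle|>z$, add $\pm zu$ to $\tilde w$ with the matching sign. Each addition lowers $\|w-\tilde w\|^2$ by at least $z^2$, so there are at most $z^{-2}$ additions.

(b) Write $\theta_1$ as a convex combination and sample $\lceil1/r\rceil$ points from it. For some outcome, their average $y$ has $\|\theta_1-y\|\le\sqrt r$. There are $\exp(CL/r)$ possible averages. Apply (a) to $(\theta_1-y)/\sqrt r$ with $z=\sqrt r$, and round $\|\theta_1\|^2/2$ to a multiple of $r$. This gives a $2r$-cover. Replace $r$ by $r/2$. ∎

For a model $\theta$ and a displacement $D=(D_1,\dots,D_K)$, define the *margins* and the linear terms

$$M_j=\ell_j-\ell_a\ge0,\qquad v_j=\langle x-\theta_j,D_j\rangle .$$

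Stability under single moves gives an inequality for joint moves.

**LEMMA 5.2.** *If $\theta$ is $(\tau,\Lambda)$-stable, then for every $D$,*

$$\hat{\mathbb E}\min_j\big(2M_j+\tfrac12\|D_j\|^2-v_j\big)\ge-K\tau-\Lambda\|D\|^2.\tag{1}$$

*Proof.* Put $y_j=\frac12\|D_j\|^2-v_j$. Moving only centroid $j\ne a$ changes a record's loss by $\min\{0,M_j+y_j\}$. Moving only centroid $a$ changes it by $\min\{y_a,\min_{j\ne a}M_j\}$. The sum of these $K$ changes is at most $y_a$. It is also at most $M_j+(M_j+y_j)$ for each $j\ne a$. Average over the sample and add the $K$ stability inequalities. ∎

The last lemma controls the cost.

**LEMMA 5.3.** *If $C_1$ is large enough, then with probability at least $1-\delta$, all $\theta\in\mathbb B^K$ satisfy*

$$Q(\theta)-Q(\theta^0)\le\hat Q(\theta)-\hat Q(\theta^0)+\rho\max\{\rho,\|\theta-\theta^0\|\}.$$

Here and below we use the inequalities of Hoeffding and Bernstein. Both remain valid without replacement. Indeed, after integrating out the independent offsets, the moment generating function of a sample sum is at most its with-replacement counterpart [11, Theorem 4].

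*Proof.* Fix $R$, and let $W=\theta-\theta^0$ have norm at most $R$. Then

$$\ell_j(\theta)-\ell_j(\theta^0)=-\langle x,W_j\rangle+\langle W_j,(\theta_j+\theta_j^0)/2\rangle .$$

This is a linear function, of norm at most $\sqrt2R$, of the vector that has $(x,1)$ in block $j$ and zeros elsewhere. There are at most $KN$ such vectors. By Lemma 5.1(a), the functions $\min_j\ell_j(\theta)-\min_j\ell_j(\theta^0)$ have $2^{-k}R$-covers of size $\exp(CL4^k)$. These functions are bounded by $2R$.

Telescope along the covers for $0\le k\le\lceil\log_2\sqrt m\rceil$. The $k$th increment is bounded by $C2^{-k}R$. By Hoeffding's inequality and a union bound, its sample and dataset means differ by at most $CR\sqrt{L/m}$. The remainder is at most $R/\sqrt m$. The total deviation is therefore at most $CRL^{3/2}/\sqrt m$. Finally, take a union bound over the $O(L)$ radii $R=\rho,2\rho,4\rho,\dots$ needed to reach $2\sqrt K$. ∎

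### 5.2 Proof of Theorem 3.2

Let $r_i=4\cdot2^{-i}$ for $0\le i\le I$, where $I$ is the first index with $r_I\le1/m$. Then $I\le CL$.

**Step 1: finite descriptions.** Consider any $\theta\in\Theta$ and any $D$ with $\max_j\|D_j\|\le2$. Let $q_j$ be the least power of two that is at least $\max\{p_j,1/m\}$. Let $\nu_j$ be the least power of two that is at least $\max\{\|D_j\|,1/m\}$. There are at most $\exp(CKL)$ choices of $(q,\nu)$.

At level $i$, partition $\Theta$ according to $q$ and to one approximant per centroid from the $(r_i/4)$-cover of Lemma 5.1(b). Choose one representative model in each class, independently of the sample. Let $a_i$ and $M^i_j$ be the assignment and margins of the representative of $\theta$. The losses $\ell_j$ of the two models differ by at most $r_i/2$, and the models have the same $q$. Hence

$$|M_j^i-M_j|\le r_i,\qquad M_{a_i}\le r_i,\qquad \mathbb P(a_i=j)\le q_j.\tag{2}$$

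Apply Lemma 5.1(a) to the vectors $(x,1)/\sqrt2$. For each $j$ this gives an approximant $v_j^i$, from a fixed family of size $\exp(CL/r_i)$, with

$$|v_j^i-v_j|\le\nu_j\sqrt{r_i}\quad\text{on }X.\tag{3}$$

Since $|v_j|\le4$, we may clip so that $|v^i_j|\le4$.

The *level-$i$ description* of $(\theta,D)$ lists $\nu$ and all representatives and approximants at levels $0,\dots,i$. There are at most $\exp(CKL/r_i)$ descriptions. Each determines the functions

$$f_i=v^i_{a_i},\qquad \psi_i=f_i-f_{i-1}\quad(f_{-1}=0),\qquad \varphi_i=\psi_i\text{ clipped to }[-r_i,r_i].$$

It also determines the following events.

- The events $\{a_i\in T\}$, for $T\subseteq\{1,\dots,K\}$.
- The event $B_i=\{|\psi_i|>r_i\text{ or }\nu_{a_i}^2>r_i\}$.
- The events $A_{i,t}$, for $t=1,2,4,\dots$. To define them, let $T_{i,t}=\{j:t^2\nu_j^2\le r_i\}$. Then $A_{i,t}$ occurs if some $j,j'\in T_{i,t}$ satisfy
$$M_j^i\le2r_i,\qquad M_{j'}^i\le2r_i,\qquad t(v_j^i-v_{j'}^i)\ge16r_i .$$
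This event is empty when $t>2m$.

Put $h=C_0KL/m$ with $C_0$ large. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every level-$i$ description and each of its listed events $A$ satisfy

$$\hat{\mathbb P}(A)\le2\mathbb P(A)+h/r_i,\qquad \mathbb P(A)\le2\hat{\mathbb P}(A)+h/r_i,\tag{4}$$

$$|\hat{\mathbb E}\varphi_i-\mathbb E\varphi_i|\le\sqrt{h\,\mathbb E\varphi_i^2/r_i}+h,\tag{5}$$

for all $i$. Fix a sample with these properties. The rest of the proof is deterministic.

**Step 2: reduction to one direction.** Let $\theta$ be $(\tau,\Lambda)$-stable, and set

$$\alpha=K\tau+hL,\qquad \Gamma=\sum_j\frac{\|g_j\|^2}{q_j+\Lambda}.$$

The left side of the theorem is at most $4$, so we may assume $\alpha<1$. It is also at most $2\Gamma+4K/m$, because $q_j\le2p_j$ when $p_j\ge1/m$, and each remaining term is at most $4/m$. It therefore suffices to prove $\Gamma\le CL^4\alpha$.

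Assume $\Gamma\ge\alpha$, and choose $D_j=\sqrt{\alpha/\Gamma}\;g_j/(q_j+\Lambda)$. Then $\|D_j\|\le2$, and

$$\sum_j(q_j+\Lambda)\|D_j\|^2=\alpha,\qquad \sum_jq_j\nu_j^2\le C\alpha,\qquad \mathbb Ev_a=\sqrt{\alpha\Gamma}.\tag{6}$$

We will show that $\mathbb Ev_a\le CL^2\alpha$.

**Step 3: cluster masses.** The sample masses $\hat p_j$ can greatly exceed $q_j$. Nevertheless, every $\lambda\in[0,4]^K$ satisfies

$$\hat{\mathbb E}\min_j(2M_j+\lambda_j)\le C\Big(\sum_jq_j\lambda_j+\alpha\Big).\tag{7}$$

To see this, fix a record and let $s$ be the largest index with $\lambda_{a_s}\le r_s$. The index $0$ always qualifies. By (2),

$$\min_j(2M_j+\lambda_j)\le3r_s\le3r_I+6\sum_{i=1}^Ir_i\mathbf 1\{\lambda_{a_i}>r_i\}.$$

By (2) and (4), the sample mean of the $i$th indicator is at most $2\sum_{j:\lambda_j>r_i}q_j+h/r_i$. Since $\sum_{i:r_i<\lambda_j}r_i\le2\lambda_j$, we obtain (7).

**Step 4: stability controls near-ties.** Fix levels $k\le i$ and a power of two $t\ge1$. Write $r=r_k$ and $T=T_{k,t}$. We claim that

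$$\mathbb P\big(|v_a-v_{a_i}|\ge18r/t\big)\le Ct^2\alpha/r.\tag{8}$$

Apply (1) to the two opposite moves that equal $\pm tD_j$ for $j\in T$ and vanish elsewhere. Both have quadratic terms

$$\lambda_j=\tfrac12t^2\|D_j\|^2\mathbf 1\{j\in T\}\le r/2.$$

Consider the sum of the two minima in (1). Using the same index in both cancels the linear terms, so the sum is at most $2\min_j(2M_j+\lambda_j)$.

On $A_{k,t}$, use its witnesses $j$ and $j'$ instead. By (2) and (3), they satisfy $M_j,M_{j'}\le3r$ and $t(v_j-v_{j'})\ge14r$. The sum is then at most $12r+r-14r=-r$.

For every record, the sum is therefore at most $2\min_j(2M_j+\lambda_j)-r\mathbf 1_{A_{k,t}}$. Now (1), (6) and (7) give

$$r\,\hat{\mathbb P}(A_{k,t})\le Ct^2\alpha .$$

By (4), a bound of the same form holds for $\mathbb P(A_{k,t})$.

If the event in (8) occurs and $a,a_i\in T$, then $A_{k,t}$ occurs, by (2) and (3). By Markov's inequality and (6), each of $a$ and $a_i$ falls outside $T$ with probability at most $Ct^2\alpha/r$. This proves (8).

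It follows that, for all $z>0$,

$$\mathbb P\big(|v_a-v_{a_i}|\ge z\big)\le C\alpha\Big(\frac{r_i}{z^2}+\frac1z\Big).\tag{9}$$

For $z\le18r_i$, use $k=i$ and $t\in[18r_i/z,36r_i/z)$. For $18r_i<z\le8$, use $t=1$ and $r_k\in(z/36,z/18]$. For $z>8$, the probability is zero.

**Step 5: from the dataset to the sample.** By (2), (3) and (6), $\mathbb E(f_i-v_{a_i})^2\le C\alpha r_i$. Hence the tail bound (9) also holds for $v_a-f_i$, and consequently for $\psi_i$ when $i\ge1$. It holds for $\psi_0$ as well, since $|\psi_0|\le4\nu_{a_0}$.

All these functions are bounded by $8$. Integrating their tails gives

$$\mathbb E\varphi_i^2\le CL\alpha r_i,\qquad \mathbb E|\psi_i-\varphi_i|\le CL\alpha,\qquad \mathbb E|v_a-f_I|\le CL\alpha.$$

In the first integral, the range $z\le1/m$ contributes at most $m^{-2}\le2\alpha r_i$. In the last, the range $z\le r_I$ contributes at most $r_I\le\alpha$.

Let $F=\sum_{i=0}^I\varphi_i$. Since $f_I=\sum_i\psi_i$, we have $\mathbb Ev_a\le\mathbb EF+CL^2\alpha$. Since $hL\le\alpha$, each deviation in (5) is at most $C\alpha$. Thus

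$$\mathbb Ev_a\le\hat{\mathbb E}F+CL^2\alpha.\tag{10}$$

**Step 6: stability bounds the sample mean.** The tail bound for $\psi_i$, together with (2) and (6), gives $\mathbb P(B_i)\le C\alpha/r_i$. By (4), also $\hat{\mathbb P}(B_i)\le C\alpha/r_i$. The event $B_0$ is empty.

For each sampled record, let $s$ be the level just before the first $i$ for which $B_i$ occurs. Put $s=I$ if there is no such $i$. Then

$$\hat{\mathbb E}r_s\le r_I+\sum_{i=1}^I2r_i\hat{\mathbb P}(B_i)\le CL\alpha.$$

No increment is clipped up to level $s$, and $\nu_{a_s}^2\le r_s$. Therefore

$$F\le f_s+\sum_{i>s}r_i\le v_{a_s}+2r_s .$$

Choosing the index $a_s$ yields

$$\min_j\big(2M_j+\tfrac12\|D_j\|^2-v_j\big)\le5r_s-F.$$

By (1) and (6), $\hat{\mathbb E}F\le CL\alpha$. With (10), this gives $\sqrt{\alpha\Gamma}=\mathbb Ev_a\le CL^2\alpha$, as required. ∎

### 5.3 Upper Bound in Theorem 3.3

Take $m=\lfloor CK\log^6N/\varepsilon\rfloor$ and $\delta=1/6$. If $m\ge N$, read all the data and minimize $Q$. A minimizer has $\Delta=0$, since a K-means or EM step lowers $Q$ by at least $\Delta/2$.

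Otherwise $L\le C\log N$. Let $\hat\theta$ minimize $\hat Q$. Projecting a centroid onto $\operatorname{conv}(S)$ increases no distance to a sampled point, so we may take $\hat\theta\in\operatorname{conv}(S)^K$. Theorem 3.2 with $\tau=\Lambda=0$ gives $\Delta(\hat\theta)\le\varepsilon$. Lemma 5.3, applied with $\theta^0$ a minimizer of $Q$ in $\mathbb B^K$, gives

$$Q(\hat\theta)-\min Q\le\rho\max\{\rho,2\sqrt K\}\le\sqrt\varepsilon.\qquad∎$$

### 5.4 Proof of Corollary 3.4

Extend the sample to a dataset $X$ of $N=\lceil Cm^2/\delta\rceil$ independent points. By exchangeability, the original points form a uniform sample of $X$ without replacement. With probability at least $1-\delta/2$, Theorem 3.2 bounds the displacement $\Delta_X(\hat\theta)$ on $X$ by $CKL^6/m$.

The added points are independent of $\hat\theta$. By Chebyshev's inequality, with probability at least $1-\delta/2$, the statistics $(g_j,p_j)_j$ of $X$ and of the distribution differ by at most $1/m$ in norm. The original points contribute only $O(m/N)$ to this difference.

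A cluster of true mass below $2/m$ contributes at most $8/m$ to $\Delta$. Any other cluster contributes at most three times its term in $\Delta_X$, plus $1/m$. Hence $\Delta\le3\Delta_X+8K/m$. ∎

### 5.5 Upper Bound in Theorem 4.1

**Descent and cost.** Freeze the assignments at $\theta$, and bound the square root in $\Phi$ by its tangent as a function of $\|\theta-\theta^0\|^2$. This gives a quadratic upper bound on $\Phi$ that is tight at $\theta$. Its minimizer is $U(\theta)$, and its curvature in block $j$ is $\hat p_j+\omega\le2$. Hence

$$\Phi(U(\theta))\le\Phi(\theta)-\tfrac14\|\hat g-\omega(\theta-\theta^0)\|^2.\tag{11}$$

Every value of $U$ lies in $\Theta$, so every iterate does. Since $\Phi(\theta^0)-\inf\Phi\le2$, there are at most $2m^2$ replacements, each found in polynomial time.

The output has $\Phi(\theta)\le\Phi(\theta^0)=\hat Q(\theta^0)+\rho^2$. Lemma 5.3 then gives $Q(\theta)\le Q(\theta^0)+\rho^2$.

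**Stability of the output.** By (11) and the stopping rule, $\|\hat g\|\le\rho+2/m\le2\rho$. Moreover, every candidate has $\Phi$-value at least $\Phi(\theta)-1/m^2$.

Fix $j$. Let $\varsigma=-1$ on records assigned to $j$, and $\varsigma=1$ on the others. Moving centroid $j$ by $u$ lowers $\hat Q$ by an amount between $G(u)-\|u\|^2/2$ and $G(u)$, where

$$G(u)=\langle\hat g_j,u\rangle+\hat{\mathbb E}\big(\varsigma\langle x-\theta_j,u\rangle-b_j+1/m\big)_+ .$$

Indeed, $G(u)$ is the exact gain when the term $\|u\|^2/2$ is omitted from the new $\ell_j$.

Put $y=|\langle x-\theta_j,w_j\rangle|$. Then $G(tw_j)+G(-tw_j)\ge\hat{\mathbb E}(ty-b_j)_+$. The penalty in $\Phi$ has Hessian at most the identity. Adding the inequalities for the two candidates $\pm tw_j$ therefore gives, for each tested $t$,

$$\hat{\mathbb E}(ty-b_j)_+\le2t^2+2/m^2\le4t^2 .\tag{12}$$

For a record with $y>0$, let $t$ be the power of two in $[2b_j/y,4b_j/y)$. Since $y\le2$, we have $t\ge1/m$. If $t\le1$, then $t$ is tested and $y^2/b_j\le16(ty-b_j)_+/t^2$. If $t>1$, then $y^2/b_j\le4y\le8$. Summing (12), divided by $t^2$, over the at most $L$ tested values gives

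$$\tfrac12\|H_j\|_{\rm op}\le\hat{\mathbb E}[y^2/b_j]\le8+64L.$$

Finally, $(z-b)_+\le z^2/(4b)$ for $b>0$. Thus, for every $u$,

$$G(u)\le2\rho\|u\|+\frac1m+\tfrac14u^\top H_ju\le2\rho^2+CL\|u\|^2.$$

So the output is $(2\rho^2,CL)$-stable. Since $p_j\le1$, Theorem 3.2 gives $\|g\|^2\le CKL^8/m$. ∎

## 6 LOWER BOUNDS

In this section $\beta=0$, and $e_0,e_1,\dots$ are orthonormal vectors.

### 6.1 Lower Bounds in Theorems 3.3 and 4.1

Let $\eta=1/80$ and $n=\lfloor\min\{N/K,c_1/\varepsilon\}\rfloor\ge1$, where $c_1$ is a small constant. Split the indices into $K$ groups of $n$ blocks, with all block sizes within a factor of two of each other. Give each block an independent uniform sign $s$. In group $j$, all points of a block equal $e_j/2+s\eta e_0$. Each group has mass at least $1/(2K)$. Let $\bar s_j$ be the mean sign over the points of group $j$.

The model $\theta_j^0=e_j/2$ has cost $\eta^2/2$. For small $\varepsilon$, the cost requirement of either theorem therefore forces $Q(\theta)\le\eta^2$.

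**A successful output estimates most of the $\bar s_j$.** Call group $j$ *served* if some centroid is within $1/4$ of $e_j/2$. Call the first such centroid *primary*. Let $\hat s_j$ be its $e_0$-coordinate divided by $\eta$, and put $\hat s_j=0$ for unserved groups.

Each point of an unserved group has loss at least $1/50$. So the number $u$ of unserved groups is at most $100K\eta^2=K/64$.

A centroid that wins a point of a served group $j$ is within $1/4+2\eta$ of $e_j/2$. These balls are disjoint. Hence no primary centroid takes a point from another served group, and each of the $u$ other centroids affects at most one served group. The unserved groups occupy at most $2u$ locations, so they enter at most $2u$ clusters. Consequently, at least $K-4u\ge15K/16$ groups are *pure*, meaning that they equal the cluster of their primary centroid.

Let $\Delta_{\rm pure}$ be the contribution of these clusters to $\Delta$. Then

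$$\min\{\Delta,\,2K\|g\|^2\}\ge\Delta_{\rm pure}\ge\frac{\eta^2}{2K}\sum_{j\text{ pure}}(\hat s_j-\bar s_j)^2 .$$

Call group $j$ *accurate* if $|\hat s_j-\bar s_j|\le500\sqrt\varepsilon$. If $\Delta_{\rm pure}\le\varepsilon$, at least $7K/8$ groups are accurate.

**Few reads cannot do this.** Suppose the algorithm reads at most $Kn/16$ points. Condition on its randomness and its observations. At least $7K/8$ groups have at least $n/2$ unread blocks. The unread signs remain independent and uniform, and each has weight at least $1/(2n)$ in its group's mean.

We use the following form of the Littlewood–Offord inequality [5]. A sum of $k\ge1$ independent uniform signs, with weights at least $w$, lies in a given open interval of length $2w$ with probability at most

$$2^{-k}\binom{k}{\lfloor k/2\rfloor}\le\min\{1/2,k^{-1/2}\}.$$

The accuracy interval is covered by $\lfloor1000n\sqrt\varepsilon\rfloor+1$ open intervals of length $1/n$. If one interval suffices, each of these groups is accurate with probability at most $1/2$. Otherwise the probability is at most $2000\sqrt{2n\varepsilon}\le2000\sqrt{2c_1}\le1/2$.

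The expected number of accurate groups is therefore at most $9K/16$. By Markov's inequality, the success probability is at most $9/14<2/3$. This is an average over the signs, so the algorithm fails its guarantee on some fixed dataset.

This proves the lower bound in Theorem 3.3. Replacing $\varepsilon$ by $2K\varepsilon$ proves the one in Theorem 4.1. ∎

### 6.2 Proof of Proposition 3.1

Let $\eta=1/10$. The dataset has $N/4$ copies of each of $\pm\eta e_0$, together with $e_1,\dots,e_{N/2}$. With probability tending to one, the sample has these proportions up to $o(1)$.

Put the sampled copies of $\eta e_0$ in cluster 1 and those of $-\eta e_0$ in cluster 2. Split the sampled unit vectors between the clusters, and let $\theta_1,\theta_2$ be the means. A cluster with $A$ copies and $T$ unit vectors has a mean of squared norm $(A^2\eta^2+T)/(A+T)^2$.

For large $m$, transferring one unit vector changes $\|\theta_1\|^2-\|\theta_2\|^2$ by at most $1/m$. This difference has opposite signs at the two extreme splits. Choose a split at which its absolute value is at most $1/m$.

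Each sampled unit vector has inner product at least $1/m$ with its own centroid and $0$ with the other. It therefore strictly prefers its own. The copies of $\pm\eta e_0$ also prefer their own centroids. Hence $\hat\Delta(\theta)=0$. The nearly equal norms force the $e_0$-coordinates of the centroids to be $\pm\eta/2+o(1)$.

On the full dataset, all unsampled unit vectors choose the same centroid. The other cluster has mass $1/4+o(1)$, and its mean has $e_0$-coordinate of absolute value $\eta-o(1)$. Thus $\Delta(\theta)\ge\eta^2/16-o(1)$. ∎

## 7 RELATED WORKS

Updating an EM model before a full pass goes back to Neal and Hinton [14]. Distributed versions that avoid waiting for all workers include DEM [20] and PDP [25]. The count-based pull in Section 3.1 comes from PDP. Unlike PDP, our server receives individual points and pulls only once.

Mini-batch K-means [18] draws fresh data for each update. So, Mahajan and Dasgupta [19] prove asymptotic convergence of online K-means to stationary points. Tang and Monteleoni [21] obtain rates under stability and clusterability conditions. After rescaling to the unit ball, Schwartzman [17] obtains termination in $O(1/\varepsilon)$ iterations with batches of size about $\varepsilon^{-2}$. The stochastic gradient argument of Ghadimi and Lan [9] needs only a quadratic upper bound on the objective, which K-means has. It gives $\|g\|^2\le\varepsilon$ from $O(\varepsilon^{-2})$ points. Theorem 4.1 improves this whenever $K$ is smaller than $1/\varepsilon$ by a polylogarithmic factor.

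Variance reduction accelerates EM under smoothness assumptions [7]. Lower bounds for smooth nonconvex finite sums appear in [15, 26]. For general stochastic problems, squared gradient norm $\varepsilon$ requires order $\varepsilon^{-2}$ queries, or $\varepsilon^{-3/2}$ under mean-squared smoothness [2]. Our bound lies below both, although K-means is nonsmooth. There is no conflict, because one K-means query reveals the entire loss function of a point.

In statistics, the excess cost of empirical K-means has worst-case order $m^{-1/2}$ [3, 4], with a dimension-free upper bound $\widetilde O(\sqrt{K/m})$ [6]. Levrard [13] obtains order $1/m$ under a margin condition. The closest work on stationarity is by Foster, Sekhari and Sridharan [8]. They prove dimension-free uniform convergence of gradients for smooth models, show that it can fail for nonsmooth ones, and recover it under margin assumptions. We derive the needed control of margins from stability on the sample.

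Earlier work also shows that optimality keeps points away from cluster boundaries. Optimal quantizers give the boundaries zero mass [10], and local optima of Hartigan's method leave gaps between clusters [22]. Step 4 of our proof is a quantitative version of this principle at all scales. Single-centroid moves are standard in local search [12]. Combining covering bounds for convex hulls and linear classes is also standard [23].

## 8 CONCLUSION

For data in the unit ball and small $\varepsilon$, finding an $\varepsilon$-fixed point of K-means with cost within $\sqrt\varepsilon$ of optimal takes $\widetilde\Theta(\min\{N,K/\varepsilon\})$ reads, with no factor depending on the dimension. With randomly partitioned data and data-independent worker speeds, a server can collect these points in one pull without waiting for any particular worker. Polynomial time suffices when convergence is measured by the gradient norm. It remains open whether polynomial time suffices for the mass-weighted criterion with the same number of points, and whether the saving in data can be matched by a saving in arithmetic.
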